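# A curvature criterion for the subdifferential regularity of max root functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max root functions; Subdifferential regularity; Level curves; Weak convexity; Spectral max functions

**Abstract.** In 2012, Burke and Eaton proved that the max root function generated by a convex function $f$ is subdifferentially regular at a polynomial if, at each active root, $f$ has nonzero gradient and is either quadratic or $C^2$ with positive definite Hessian. We give a necessary and sufficient condition, valid whenever $f$ is weakly convex or $C^1$ near each active root and satisfies a descent condition there. If $f$ is finite and convex and the active roots do not minimize it, the condition is that the lower curvature of the level curves of $f$ be upper semicontinuous at every multiple active root. Regularity therefore holds for all $C^2$ generators, convex or not, with nonzero gradient at the active roots, and it fails for some convex $C^1$ generators. Under the same hypotheses we characterize the regularity of spectral max functions.

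## 1. Introduction

Write $\mathcal P^n$ for the complex polynomials of degree at most $n$, and $\mathcal M^n$ for the open subset of those of degree exactly $n\ge1$. A lower semicontinuous (lsc) function $f:\mathbb C\to\mathbb R\cup\{+\infty\}$ generates the *max root function*

$$\mathbf f(p)=\max\{f(\lambda)\mid p(\lambda)=0\},\qquad p\in\mathcal M^n. \tag{1}$$

The choices $f=\operatorname{Re}$ and $f=|\cdot|$ give the abscissa and the radius, which measure the stability of linear systems in continuous and discrete time. Such functions are typically not Lipschitz near a polynomial with a multiple active root. Subdifferential regularity is what makes an exact calculus available there.

Burke and Overton [1] proved that the abscissa is regular. Burke, Lewis and Overton simplified part of the argument in [2]. In [3] they computed the subderivative and regular subdifferential of $\mathbf f$ at $(z-\lambda)^n$ for convex $f$ with $\partial f(\lambda)\neq\{0\}$, under either of two hypotheses:

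- **(A)** $f$ is quadratic, or $f$ is $C^2$ at $\lambda$ with positive definite Hessian;
- **(B)** $\partial f(\lambda)$ spans $\mathbb C$ over $\mathbb R$.

Burke and Eaton [4] extended these formulas to general polynomials. Their main result [4, Theorem 6.2] is that, for finite convex $f$, the function $\mathbf f$ is regular at $p$ if (A) holds and $f'\ne0$ at every active root. Under (B) they establish regularity only for the radius at $z^n$. Their later paper [5] extends the matrix results of [6] to convex generators, and its regularity theorem also assumes (A). To our knowledge, these are the most general regularity results available.

Here we characterize regularity for generators that are weakly convex or $C^1$ near the active roots and satisfy a descent condition there. We attach two curvatures of the level curves of $f$ to each multiple active root. One is a lower curvature at the root itself, and the other is an upper limit of curvatures nearby. Theorem 5.1 states that $\mathbf f$ is regular exactly when the two agree at each such root. The theorem covers every finite convex $f$ at every polynomial with $\mathbf f(p)>\inf f$. For differentiable convex $f$, this inequality is the hypothesis $f'\neq0$ of [4]. We keep the local factorization of [1], but work with power sums of the roots and with the regular tangent cone. This avoids computing subdifferentials at nearby polynomials, which is where [4] needs (A).

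Section 2 introduces the hypotheses, the curvatures and the coordinates. Section 3 bounds the tangent cone, and Section 4 studies regular tangents. The criterion is proved in Section 5, together with subdifferential formulas and examples. Section 6 gives partial results when the roots minimize a finite convex $f$, including a complete answer when the minimizer is unique. Section 7 treats matrices.

We use the terminology of [7]. Let $S$ be a closed subset of a Euclidean space and $x\in S$. The *tangent cone* $T_S(x)$ consists of the limits of $(x^\nu-x)/\xi_\nu$ with $x^\nu\in S$ and $\xi_\nu\downarrow0$. Its polar is the cone of *regular normals*. The limits of regular normals at points of $S$ tending to $x$ form $N_S(x)$. A vector $d$ lies in the *regular tangent cone* $\widehat T_S(x)$ if, whenever $x^\nu\to x$ in $S$ and $\xi_\nu\downarrow0$, there are $d^\nu\to d$ with $x^\nu+\xi_\nu d^\nu\in S$. This is a closed convex subcone of $T_S(x)$, and

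$$\widehat T_S(x)=\liminf_{x'\to x,\ x'\in S}T_S(x')=N_S(x)^\circ \tag{2}$$

by [7, Theorems 6.26 and 6.28]. The set $S$ is *regular* at $x$ if $\widehat T_S(x)=T_S(x)$. Closed convex sets are regular, and diffeomorphisms preserve regularity. An lsc function $h$ is *subdifferentially regular*, or simply regular, at $x$ if $\operatorname{epi}h$ is regular at $(x,h(x))$. When $\partial h(x)\ne\emptyset$, this is equivalent to the identities $\partial h(x)=\hat\partial h(x)$ and $\partial^\infty h(x)=\hat\partial h(x)^\infty$ used in [4]; see [7, Corollary 8.11].

We also need a theorem of Rockafellar [8]. If $d\in\operatorname{int}\widehat T_S(x)$, then

$$x'+\xi d'\in S\quad\text{for all }x'\in S\text{ near }x,\ d'\text{ near }d,\text{ and small }\xi\ge0. \tag{3}$$

If, moreover, $x$ is a boundary point, then near $x$ the set $S$ is the epigraph, in the direction $d$, of a Lipschitz function.

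On $\mathbb C$ we use $\langle u,v\rangle=\operatorname{Re}(\bar uv)$, and derivatives of $f$ are taken in the real sense. Sequence indices are usually suppressed.

## 2. Generating functions and their level curves

Fix $p\in\mathcal M^n$ with $\alpha=\mathbf f(p)<\infty$. Let $\lambda_j$ be its distinct roots and $n_j$ their multiplicities. Call $\lambda_j$ *active*, and write $j\in\mathcal I$, if $(\lambda_j,\alpha)$ is a boundary point of $\operatorname{epi}f$. Where $f$ is continuous, this means $f(\lambda_j)=\alpha$. Roots on the boundary of $\operatorname{dom}f$ also count as active. At an active root $\lambda$ we consider two hypotheses:

- **(W)** $f+\mu|\cdot|^2$ is convex near $\lambda$ for some $\mu\ge0$, and $\operatorname{int}T_{\operatorname{epi}f}(\lambda,\alpha)$ contains a vector $(u,0)$;
- **(D)** $f$ is $C^1$ near $\lambda$ and $f'(\lambda)\ne0$.

The first part of (W) is *weak convexity*, and the second is a descent condition. If $f$ is finite near $\lambda$, the second part says that $0\notin\partial f(\lambda)$. Hypothesis (W) also holds if $f$ is convex, $\operatorname{dom}f$ has interior points, and $\inf f<\alpha$. In that case take $u=z_0-\lambda$, where $z_0\in\operatorname{int}\operatorname{dom}f$ and $f(z_0)<\alpha$.

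### 2.1. Two curvatures

Assume (W) or (D). Under (W), $\operatorname{epi}f$ is locally the image of a closed convex set under $(z,t)\mapsto(z,t-\mu|z|^2)$. So under either hypothesis $\operatorname{epi}f$ is regular at $(\lambda,\alpha)$, and its tangent cone has an interior vector $(u,0)$. The closed convex cone

$$K=\{d\mid(d,0)\in T_{\operatorname{epi}f}(\lambda,\alpha)\}$$

has interior points. It is not $\mathbb C$, since otherwise (3) with $d=0$ would make $(\lambda,\alpha)$ an interior point of $\operatorname{epi}f$.

If $K$ contains no line, we call $\lambda$ a *corner* and set $\vartheta=-u/|u|$. Otherwise $K$ is a half-plane, and we let $\vartheta$ be its outer unit normal. Put

$$C=\{(z,t)\mid f(\lambda+\vartheta z)\le\alpha+t\}.$$

In both cases $(-1,0)\in\operatorname{int}T_C(0)$. Hence, near the origin,

$$(x+\mathrm iy,t)\in C\iff x+\Phi(y,t)\le0, \tag{4}$$

where $\Phi$ is Lipschitz, with constant $L$ say, and $\Phi(0,0)=0$. Under (D), the root is not a corner and $\Phi$ is $C^1$.

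Suppose that $\lambda$ is not a corner. Then $(-\varepsilon\pm\mathrm i,0)\in\operatorname{int}T_C(0)$ for each $\varepsilon>0$. By (3), on a neighborhood of the origin depending on $\varepsilon$,

$$|\Phi(y,t)-\Phi(y',t)|\le\varepsilon|y-y'|. \tag{5}$$

For $l\ge2$, define the *lower curvature*

$$\underline\kappa_l(\lambda)=\liminf_{\substack{y\to0,\ y\in\mathbb R^l\setminus\{0\}\\ y_1+\dots+y_l=0}}\frac{2\sum_i\Phi(y_i,0)}{\sum_iy_i^2}. \tag{6}$$

The *upper curvature* $\overline\kappa(\lambda)$ is the infimum of the real numbers $c$ for which there is a $\delta>0$ such that $\Phi(y,t)-cy^2/2$ is concave in $y\in(-\delta,\delta)$ whenever $|t|<\delta$. Both curvatures lie in $[-\infty,+\infty]$. At a corner we define both to be $+\infty$.

**Lemma 2.1.** *Assume (W) or (D), and suppose that $\lambda$ is not a corner.*

(i) *$\underline\kappa_l\le\underline\kappa_2\le\overline\kappa$.*

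(ii) *If $\underline\kappa_2=\overline\kappa=\kappa$ is finite, then*

$$\Phi(y,t)=\Phi(0,t)+\tfrac12\kappa y^2+o(y^2+|t|). \tag{7}$$

(iii) *Under (W), there is an $M$ such that $\Phi(y,t)+My^2/2$ is convex in $y$ for $(y,t)$ near the origin. Moreover, $\underline\kappa_l=\overline\kappa$ if and only if $\underline\kappa_2=\overline\kappa$.*

(iv) *If $c<\overline\kappa$, there are $(y_0,t_0,m)$ arbitrarily near the origin such that*

$$\Phi(y,t_0)\ge\Phi(y_0,t_0)+m(y-y_0)+\tfrac12c(y-y_0)^2\quad\text{for }y\text{ near }y_0. \tag{8}$$

**Proof.** (i) Use $y=(r,-r,0,\dots,0)$ in (6), and then the definition of $\overline\kappa$.

(ii) Fix $0<\varepsilon<1/4$ and set $G_t(y)=\Phi(y,t)-(\kappa+\varepsilon)y^2/2$. This function is concave in $y$ near the origin. By (5), $G_0'(0)=0$, so $G_0\le0$. Since $\underline\kappa_2=\kappa$, we have $G_0(y)+G_0(-y)\ge-2\varepsilon y^2$ for small $y$. Consequently

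$$|G_t(y)|\le2\varepsilon y^2+L|t|.$$

Given a small nonzero $(y,t)$, let $r=(y^2+|t|)^{1/2}$. Then $|G_t|\le(2+L)r^2$ on $[-r/\sqrt\varepsilon,r/\sqrt\varepsilon]$. By concavity, the slopes of $G_t$ on $[-r,r]$ have modulus at most $4(2+L)\sqrt\varepsilon\,r$. Thus

$$|\Phi(y,t)-\Phi(0,t)-\tfrac12\kappa y^2|\le\big(\varepsilon+4(2+L)\sqrt\varepsilon\big)r^2,$$

which proves (7).

(iii) Let $z_\pm=-\Phi(y\pm r,t)+\mathrm i(y\pm r)$. Since $(z_\pm,t)\in C$, weak convexity gives

$$\big(\tfrac12(z_++z_-),\ t+\mu(1+L^2)r^2\big)\in C.$$

By (4), $\Phi(y+r,t)+\Phi(y-r,t)-2\Phi(y,t)\ge-Mr^2$ with $M=2L\mu(1+L^2)$. This proves the convexity assertion and shows that $\underline\kappa_2>-\infty$.

One implication in the second assertion follows from (i). For the other, suppose $\underline\kappa_2=\overline\kappa$. If this value is finite, apply (7) with $t=0$. If it is $+\infty$, consider $\phi(y)=\Phi(y,0)+My^2/2$, which is convex with minimum $\phi(0)=0$. Let $\sum y_i=0$ and $r=\max|y_i|/(l-1)>0$. One of the $y_i$ is at least $r$, and another is at most $-r$. Hence

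$$\frac{\sum\phi(y_i)}{\sum y_i^2}\ge\frac{\phi(r)+\phi(-r)}{l(l-1)^2r^2}\longrightarrow+\infty,$$

and $\underline\kappa_l=+\infty$.

(iv) For every small $\delta$, there is a $t_0\in(-\delta,\delta)$ such that $\Phi(y,t_0)-cy^2/2$ is not concave on $(-\delta,\delta)$. This function lies strictly below one of its chords somewhere. Subtracting the chord and taking an interior minimizer $y_0$ gives (8). By (5), $m\to0$ as $\delta\to0$. □

### 2.2. Factorization and moments

For $z\in\mathbb C^l$, define the *moment vector* $s(z)\in\mathbb C^l$ by

$$s_k(z)=\frac1l\sum_{i=1}^lz_i^k,\qquad k=1,\dots,l.$$

By Newton's identities, the moments of the roots are holomorphic coordinates on the monic polynomials of degree $l$. The unordered roots depend continuously on them. To an active root of multiplicity $l$ we attach the closed set

$$E=\{(s(z),t)\mid(z_i,t)\in C,\ i=1,\dots,l\}.$$

If neither (W) nor (D) holds, we define $C$ and $E$ with $\vartheta=1$. A subscript $j$ indicates the root $\lambda_j$.

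Every polynomial near $p$ is a scalar times a product of monic factors near $(z-\lambda_j)^{n_j}$, and this factorization is a local diffeomorphism [1, Lemma 1.4]. For $j\in\mathcal I$, write the roots of the $j$th factor as $\lambda_j+\vartheta_jz_i$, and let $s^j=s(z)$. The inactive factors impose no constraint near $(p,\alpha)$. Thus $\operatorname{epi}\mathbf f$ is locally diffeomorphic to the product of a vector space and

$$\mathcal E=\{((s^j)_{j\in\mathcal I},t)\mid(s^j,t)\in E_j\text{ for all }j\in\mathcal I\}. \tag{9}$$

In particular, $\mathbf f$ is regular at $p$ if and only if $\mathcal E$ is regular at $0$. Newton's identities also show that the derivative $v^j$ of $s^j$ at $p$ in a direction $w\in\mathcal P^n$ is given by

$$v^j_k=-\frac{k\,\omega_{jk}}{n_j\vartheta_j^k},\qquad\text{where}\quad\frac{w(z)}{p(z)}=\omega_0+\sum_j\sum_{k=1}^{n_j}\frac{\omega_{jk}}{(z-\lambda_j)^k}. \tag{10}$$

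**Lemma 2.2.** (i) *If each $E_j$ is regular at $0$, then so is $\mathcal E$, and*

$$T_{\mathcal E}(0)=\{((v^j),\eta)\mid(v^j,\eta)\in T_{E_j}(0)\text{ for all }j\in\mathcal I\}.$$

(ii) *If each active root satisfies (W) or (D), and $((v^j),\eta)\in\widehat T_{\mathcal E}(0)$, then $(v^j,\eta)\in\widehat T_{E_j}(0)$ for all $j\in\mathcal I$.*

**Proof.** (i) The inclusion $\subset$ is immediate. Take $((v^j),\eta)$ in the right-hand side, a sequence $((s^j),t)\to0$ in $\mathcal E$, and $\xi\downarrow0$. Regularity provides $(\tilde v^j,\eta_j)\to(v^j,\eta)$ with $(s^j+\xi\tilde v^j,t+\xi\eta_j)\in E_j$. Each $E_j$ is an epigraph, so every $\eta_j$ may be replaced by $\max_j\eta_j$. Hence $((v^j),\eta)\in\widehat T_{\mathcal E}(0)$.

(ii) Any sequence $(s^j,t)\to0$ in $E_j$ lifts to a sequence tending to $0$ in $\mathcal E$: for each active $k\ne j$, place all roots of the $k$th factor at $\lambda_k-\vartheta_k\Phi_k(0,t)$. Apply the definition of $\widehat T_{\mathcal E}(0)$ to the lifted sequence. □

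## 3. The tangent cone

In this section and the next, $\lambda$ is an active root of multiplicity $l\ge2$ satisfying (W) or (D). A vector $(v,\eta)\in T_E(0)$ arises from sequences with

$$(z_i,t)\in C,\qquad z_i=x_i+\mathrm iy_i\to0,\qquad\xi\downarrow0,\qquad(s(z),t)/\xi\to(v,\eta). \tag{11}$$

The first lemma extends restrictions found in [1] for the abscissa and in [3] for convex generators.

**Lemma 3.1.** *For every $(v,\eta)\in T_E(0)$ there is a $\rho\ge0$ such that*

$$v=(v_1,-2\rho,0,\dots,0), \tag{12}$$

*and $\sum y_i^2=2l\rho\xi+o(\xi)$ along a subsequence of (11). If $\lambda$ is a corner, then $\rho=0$ and $(v_1,\eta)\in T_C(0)$.*

**Proof.** Let $R=\max|z_i|$. After passing to a subsequence, either $R=O(\xi)$ or $R/\xi\to\infty$.

In the first case we may assume that $z_i/\xi\to d_i$. Then $(d_i,\eta)\in T_C(0)$, and averaging gives $(v_1,\eta)\in T_C(0)$. All assertions hold with $\rho=0$.

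In the second case we may assume that $z_i/R\to d_i$. Since $t/R\to0$ and $s_1(z)/R\to0$, we have $(d_i,0)\in T_C(0)$ and $\sum d_i=0$. Also $\max|d_i|=1$. This is impossible at a corner. Otherwise it forces every $d_i$ to be purely imaginary. Thus $x_i=o(R)$ and

$$s_2(z)=-\frac{1+o(1)}l\sum y_i^2.$$

It follows that $\sum y_i^2/(2l\xi)$ has a finite limit $\rho$, that $v_2=-2\rho$, and that $R^2=O(\xi)$. For $k\ge3$ we get $s_k(z)=O(R^3)=o(\xi)$. □

**Lemma 3.2.** *Suppose $\underline\kappa_l=\overline\kappa=\kappa$, and write $(v,\eta)\in T_E(0)$ as in (12). If $\kappa$ is finite, then $(v_1+\kappa\rho,\eta)\in T_C(0)$. If $\kappa=+\infty$, then $\rho=0$ and $(v_1,\eta)\in T_C(0)$.*

**Proof.** By Lemma 3.1 we may assume that $\lambda$ is not a corner. Write $s_1(z)=a+\mathrm ib=O(\xi)$ and $\tilde y_i=y_i-b$. Then $\sum\tilde y_i=0$ and $\sum\tilde y_i^2=2l\rho\xi+o(\xi)$. Averaging (4) and using (5), we find

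$$a+\frac1l\sum\Phi(\tilde y_i,t)\le o(\xi). \tag{13}$$

If $\kappa$ is finite, (7) turns this into $a+\kappa\rho\xi+\Phi(0,t)\le o(\xi)$. By (5), we may replace $\Phi(0,t)$ by $\Phi(b,t)$. Hence $(s_1(z)+\kappa\rho\xi,t)$ is within $o(\xi)$ of $C$, as required.

Let $\kappa=+\infty$. Since $t=O(\xi)$, inequality (13) gives $\sum\Phi(\tilde y_i,0)\le O(\xi)$. By (6), $\sum\tilde y_i^2=o(\xi)$, so $\rho=0$. We claim that

$$\frac1l\sum\Phi(\tilde y_i,t)\ge\Phi(0,t)-o(\xi).$$

Under (W), this follows from Jensen's inequality and Lemma 2.1(iii). Under (D), we have $\Phi(\tilde y_i,t)=\Phi(\tilde y_i,0)+\Phi(0,t)+o(\xi)$, and $\sum\Phi(\tilde y_i,0)\ge0$ eventually, by (6). This proves the claim. Now $a+\Phi(0,t)\le o(\xi)$, and we conclude as in the finite case. □

## 4. The regular tangent cone

We obtain regular tangents from two motions: translating all the roots, and separating a pair of them.

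**Lemma 4.1.** *If $(d,\eta)\in T_C(0)$, then $((d,0,\dots,0),\eta)\in\widehat T_E(0)$. This holds whenever $C$ is regular at $0$ and $T_C(0)$ has interior points, even without (W) or (D).*

**Proof.** By closedness, we may take $(d,\eta)\in\operatorname{int}T_C(0)$. Let $(s(z),t)\in E$ be near $0$. By (3), $(z_i+\xi d,t+\xi\eta)\in C$ for all $i$ and small $\xi\ge0$. Differentiation shows that

$$\big((d,\ 2s_1(z)d,\ \dots,\ ls_{l-1}(z)d),\ \eta\big)\in T_E(s(z),t).$$

Let $(s(z),t)\to0$ and use (2). □

To describe normals, we pair a polynomial $h(z)=\sum_{k=0}^lh_kz^k$ with $v\in\mathbb C^l$ by $[h,v]=\operatorname{Re}\sum_{k\ge1}h_kv_k$. Every real linear functional on $\mathbb C^l$ has this form, and

$$[h,s(z)-s(z')]=\frac1l\sum_i\operatorname{Re}\big(h(z_i)-h(z_i')\big). \tag{14}$$

**Lemma 4.2.** *If $c>\overline\kappa$, then $((-c,-2,0,\dots,0),0)\in\widehat T_E(0)$.*

**Proof.** The root is not a corner, since $\overline\kappa<+\infty$. Consider regular normals $(h,\tau)\to(H,\tau_0)$ at points $(s(z),t)\to0$ of $E$. By (2), it suffices to prove that

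$$\operatorname{Re}\big(cH'(0)+H''(0)\big)\ge0. \tag{15}$$

Put $\phi=\Phi(\cdot,t)$. The function $\phi(y)-cy^2/2$ is concave on a fixed interval about $0$. Let $m_i$ be the right derivative of $\phi$ at $y_i$. Then $m_i\to0$ by (5), and

$$\phi(y)\le\phi(y_i)+m_i(y-y_i)+\tfrac12c(y-y_i)^2. \tag{16}$$

Adding two instances of (16) gives

$$(m_1-m_2)(y_1-y_2)\le c(y_1-y_2)^2. \tag{17}$$

By (16), the root $z_i$ can be moved alone, at fixed $t$, in any direction $d$ with $\operatorname{Re}((1-\mathrm im_i)d)<0$. If $x_i+\phi(y_i)<0$, it can be moved in every direction. Since $(h,\tau)$ is a regular normal, (14) gives

$$h'(z_i)=a_i(1-\mathrm im_i),\qquad a_i\ge0,\qquad a_i=0\ \text{ if }\ x_i+\phi(y_i)<0. \tag{18}$$

After passing to a subsequence, and exchanging $z_1$ and $z_2$ if necessary, we are in one of three cases.

*Case 1: $z_1=z_2$.* Replace these two roots by $z_1\pm r(\mathrm i-m_1)-cr^2/2$. By (16), the resulting point lies in $E$ for small $r$. The moments change by $O(r^2)$. Divide (14) by $r^2$ and let $r\downarrow0$ to get

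$$\operatorname{Re}\big(-ch'(z_1)+(\mathrm i-m_1)^2h''(z_1)\big)\le0.$$

In the limit along the sequence, this is (15).

*Case 2: $z_1\ne z_2$ and $x_i=-\phi(y_i)$ for $i=1,2$.* Then $y_1\ne y_2$, and $(z_1-z_2)/(y_1-y_2)\to\mathrm i$ by (5). Hence

$$\frac{(a_1-a_2)-\mathrm i(a_1m_1-a_2m_2)}{y_1-y_2}=\frac{h'(z_1)-h'(z_2)}{y_1-y_2}\longrightarrow\mathrm iH''(0).$$

The real part shows that $(a_1-a_2)/(y_1-y_2)$ is bounded. Since $m_2\to0$, the imaginary part and (17) give

$$\operatorname{Re}H''(0)=-\lim a_1\frac{m_1-m_2}{y_1-y_2}\ge-c\lim a_1=-c\operatorname{Re}H'(0).$$

*Case 3: $z_1\ne z_2$ and $x_2<-\phi(y_2)$.* Here $h'(z_2)=0$, so

$$H'(0)=0,\qquad H''(0)=\lim\frac{a_1(1-\mathrm im_1)}{z_1-z_2}.$$

In particular, $a_1/|z_1-z_2|$ is bounded. Whenever $a_1>0$, (18) and (5) give

$$\operatorname{Re}(z_1-z_2)\ge\phi(y_2)-\phi(y_1)\ge-o(|z_1-z_2|).$$

Thus $\operatorname{Re}H''(0)\ge0$, and (15) follows. □

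The next lemma shows that the threshold $\overline\kappa$ is exact.

**Lemma 4.3.** *Suppose that $\lambda$ is not a corner and $c<\overline\kappa$. Then every $(v,0)\in\widehat T_E(0)$ satisfies $\operatorname{Re}(v_1-cv_2/2)\le0$.*

**Proof.** Choose $c<c'<\overline\kappa$ and a sequence $(y_0,t_0,m)\to0$ for which (8) holds with $c'$ in place of $c$. We may assume that $c'>c(1+m^2)^2$. For a fixed term of the sequence, put

$$\zeta=-\Phi(y_0,t_0)+\mathrm iy_0,\qquad w=(1-\mathrm im)(z-\zeta),\qquad h(z)=w-\tfrac12cw^2.$$

Let $b=\operatorname{Im}(z-\zeta)$ and $U=\operatorname{Re}w+c'b^2/2$. By (4) and (8), we have $U\le L|t-t_0|$ for $(z,t)\in C$ near $(\zeta,t_0)$. Since $\operatorname{Im}w=(1+m^2)b-m\operatorname{Re}w$,

$$\operatorname{Re}h(z)=U-\tfrac12\big(c'-c(1+m^2)^2\big)b^2+o(|U|+b^2)\qquad\text{as }z\to\zeta.$$

Therefore $\operatorname{Re}h(z)\le2\max\{U,0\}\le2L|t-t_0|$ on $C$ near $(\zeta,t_0)$.

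By (14) and continuity of the roots, every tangent $(v',\eta')$ to $E$ at $(s(\zeta,\dots,\zeta),t_0)$ satisfies $[h,v']\le2L|\eta'|$. By (2), such tangents can be chosen to converge to $(v,0)$. The polynomials $h$ converge to $z-cz^2/2$, and the assertion follows. □

## 5. Subdifferential regularity

**Theorem 5.1.** *Let $f:\mathbb C\to\mathbb R\cup\{+\infty\}$ be lsc, and let $p\in\mathcal M^n$ have $\mathbf f(p)<\infty$. Suppose that each active root satisfies (W) or (D). Then $\mathbf f$ is subdifferentially regular at $p$ if and only if*

$$\underline\kappa_{n_j}(\lambda_j)=\overline\kappa(\lambda_j)\quad\text{for every }j\in\mathcal I\text{ with }n_j\ge2. \tag{19}$$

**Proof.** Assume (19). By Lemma 2.2(i), it suffices to show that each $E=E_j$ is regular at $0$. For a simple root this holds because $E=C$. For a multiple root, let $\kappa$ be the common value in (19), and write $(v,\eta)\in T_E(0)$ as in (12).

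If $\kappa=+\infty$, Lemmas 3.2 and 4.1 give $(v,\eta)\in\widehat T_E(0)$. Otherwise, we use the decomposition

$$(v,\eta)=\big((v_1+c\rho,0,\dots,0),\eta\big)+\rho\big((-c,-2,0,\dots,0),0\big). \tag{20}$$

If $\kappa$ is finite, take $c=\kappa$. The first summand lies in $\widehat T_E(0)$ by Lemmas 3.2 and 4.1. So does the second, by Lemma 4.2 and closedness. The cone is convex, so it contains the sum.

If $\kappa=-\infty$, the second summand is a regular tangent for every $c$. For arbitrary $v_1$, $\eta$ and $\rho>0$, the first is also a regular tangent when $c$ is sufficiently negative, because $(-1,0)\in\operatorname{int}T_C(0)$. Closedness covers $\rho=0$. Thus $E$ is regular in every case.

Conversely, suppose that (19) fails at a root $\lambda_j$ of multiplicity $l$. This root is not a corner, and by Lemma 2.1(i) we can choose $\underline\kappa_l<c_0<c<\overline\kappa$. There are nonzero vectors $y\to0$ in $\mathbb R^l$ with $\sum y_i=0$ and

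$$\delta:=\frac1l\Big(\tfrac12c_0\|y\|^2-\sum\Phi(y_i,0)\Big)\ge0.$$

Put $z_i=-\Phi(y_i,0)-\delta+\mathrm iy_i$ and $\xi=\|y\|^2/(2l)$. Then $(z_i,0)\in C$, $s_1(z)=-c_0\xi$, and $\operatorname{Re}z_i=o(\|y\|)$ by (5). Hence

$$s(z)/\xi\to v=(-c_0,-2,0,\dots,0).$$

Leaving the other factors fixed, we obtain a tangent to $\mathcal E$ with $v^j=v$ and $\eta=0$. But $\operatorname{Re}(v_1-cv_2/2)=c-c_0>0$. By Lemmas 4.3 and 2.2(ii), this tangent is not a regular tangent. □

The proof also gives explicit formulas. We equip $\mathcal P^n$ with the standard real inner product in the coordinates $(\omega_0,\omega_{jk})$ of (10), as in [4, Section 4].

**Corollary 5.2.** *In Theorem 5.1, suppose that $f$ is finite near each active root and that (19) holds with common values $\kappa_j>-\infty$. Let $\mathcal J=\{j\in\mathcal I\mid n_j\ge2,\ \kappa_j<\infty\}$. Then $\mathrm d\mathbf f(p)(w)=+\infty$ unless*

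- *$\omega_{j2}\in\mathbb R_+\vartheta_j^2$ and $\omega_{jk}=0$ for $k\ge3$, when $j\in\mathcal J$; and*
- *$\omega_{jk}=0$ for $k\ge2$, when $j\in\mathcal I\setminus\mathcal J$.*

*If these conditions hold, then*

$$\mathrm d\mathbf f(p)(w)=\max_{j\in\mathcal I}\frac1{n_j}f'\big(\lambda_j;-\omega_{j1}+\kappa_j|\omega_{j2}|\vartheta_j\big), \tag{21}$$

*where the curvature term is omitted for $j\notin\mathcal J$.*

*A polynomial with coordinates $(\mu_0,\mu_{jk})$ belongs to $\partial\mathbf f(p)$ if and only if $\mu_0=0$, $\mu_{jk}=0$ for $j\notin\mathcal I$, and there are weights $\gamma_j\ge0$ with $\sum_{j\in\mathcal I}\gamma_j=1$ such that*

$$\mu_{j1}\in-\frac{\gamma_j}{n_j}\partial f(\lambda_j)\quad(j\in\mathcal I),\qquad\langle\mu_{j2},\vartheta_j^2\rangle\le\kappa_j|\mu_{j1}|\quad(j\in\mathcal J).$$

**Proof.** By Lemmas 4.1 and 4.2 and the decomposition (20), the necessary conditions of Section 3 describe $T_{E_j}(0)$ exactly. The epigraph of the subderivative is the tangent cone to the epigraph [7, Theorem 8.2]. So Lemma 2.2(i) and (10) give the formula for $\mathrm d\mathbf f(p)$.

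For $j\in\mathcal J$ we have $\partial f(\lambda_j)\subset\mathbb R_+\vartheta_j$, so $|\mu_{j1}|=-\langle\mu_{j1},\vartheta_j\rangle$ on the stated set. That set is therefore nonempty, closed and convex. Maximizing first over the $\mu_{jk}$ with $k\ge2$, and then over the $\mu_{j1}$, shows that its support function is $\mathrm d\mathbf f(p)$. Hence it equals $\hat\partial\mathbf f(p)$, which is $\partial\mathbf f(p)$ by regularity. □

**Corollary 5.3.** *Let $f$ be lsc and $\mathbf f(p)<\infty$. Suppose that each active root is either a corner satisfying (W), or a point near which $f$ is $C^2$ with nonzero gradient. Then $\mathbf f$ is regular at $p$.*

**Proof.** At a corner both curvatures are $+\infty$. In the other case $\Phi$ is $C^2$, and both curvatures equal $\Phi_{yy}(0,0)=f''(\lambda;\mathrm i\vartheta,\mathrm i\vartheta)/|f'(\lambda)|$. □

Thus both convexity and the Hessian condition can be removed from [4, Theorem 6.2].

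For finite convex $f$, the criterion has a pointwise form. If $z$ does not minimize $f$, let $\kappa_f(z)$ be $\underline\kappa_2(z)$, computed at the level $f(z)$. So $\kappa_f(z)=+\infty$ if the level curve through $z$ has a corner there. Otherwise

$$\kappa_f(z)=\liminf_{r\downarrow0}\frac{\phi(r)+\phi(-r)}{r^2},$$

where the convex function $\phi\ge0$ describes that curve as a graph over its tangent line at $z$.

**Corollary 5.4.** *Let $f:\mathbb C\to\mathbb R$ be convex, and let $\mathbf f(p)>\inf f$. Then $\mathbf f$ is regular at $p$ if and only if $\kappa_f$ is upper semicontinuous at every multiple active root.*

**Proof.** Every active root $\lambda$ satisfies (W). By Theorem 5.1 and Lemma 2.1(iii), we must show that upper semicontinuity at $\lambda$ is equivalent to $\kappa_f(\lambda)=\overline\kappa(\lambda)$. Both hold at a corner, so suppose that $\lambda$ is not one.

The points near $\lambda$ are parametrized by $z=\lambda+\vartheta(-\Phi(y,t)+\mathrm iy)$, with $t=f(z)-\alpha$. Set

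$$D(y,t)=\liminf_{r\downarrow0}\frac{\Phi(y+r,t)+\Phi(y-r,t)-2\Phi(y,t)}{r^2}.$$

If the convex function $\Phi(\cdot,t)$ is not differentiable at $y$, then $D(y,t)=\kappa_f(z)=+\infty$. Otherwise let $m$ be its derivative and $N=\sqrt{1+m^2}$. A rotation of coordinates gives

$$\Phi(y+r,t)-\Phi(y,t)-mr=N\phi(Nr+o(r)).$$

Since $\phi$ is monotone on each side of $0$, it follows that $D(y,t)=N^3\kappa_f(z)$.

By (5), $N\to1$ as $z\to\lambda$. So $\kappa_f$ and $D$ have the same upper limit, with the value at the center included. This limit is at most $\overline\kappa(\lambda)$ by the definition of $\overline\kappa$, and at least $\overline\kappa(\lambda)$ by (8). □

In the examples, $f$ is written as a function of $x+\mathrm iy$, and $n\ge2$.

**Example 1.** The convex function $f=x+\max\{y,0\}^2$ has a Lipschitz gradient that never vanishes. At the origin, $\underline\kappa_2=1$ and $\overline\kappa=2$. Hence $\mathbf f$ is not regular at $z^n$.

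**Example 2.** The function $f=\max\{x,2x+y^2\}$ is the maximum of two generators satisfying (A). Here $\kappa_f(0)=1$, while every other point of the parabola $x=-y^2$ is a corner. Again $\mathbf f$ is not regular at $z^n$.

**Example 3.** Let $f=x+\psi(y)$, where $\psi'$ is continuous and strictly increasing, and $\psi''=0$ almost everywhere. Then $\kappa_f=0$ almost everywhere. But $\overline\kappa=+\infty$ everywhere, since $\psi'$ is Lipschitz on no interval. For this convex $C^1$ generator, regularity fails at $(z-\lambda)^n$ for almost every $\lambda$.

**Example 4.** Without weak convexity, the value of the multiplicity matters. Let $f=x+\operatorname{sgn}(y)|y|^{3/2}+|y|^{7/4}$, which satisfies (D). Then $\underline\kappa_2(0)=\overline\kappa(0)=+\infty$. Using $(-2r,r,r)$ with $r\downarrow0$ in (6) gives $\underline\kappa_3(0)=-\infty$. Thus $\mathbf f$ is regular at $z^2\in\mathcal M^2$ but not at $z^3\in\mathcal M^3$.

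## 6. Roots that minimize a convex generator

Let $f$ be finite and convex. Corollary 5.4 leaves out only the polynomials with $\alpha=\mathbf f(p)=\min f$. All their roots are active and lie in $A=\operatorname{argmin}f$. Call a unit vector $u$ a *flat direction* at $\lambda\in A$ if there are nonzero $w\to0$ with

$$w/|w|\to u,\qquad f(\lambda\pm w)\le\alpha+O(|w|^2).$$

**Theorem 6.1.** *Let $f:\mathbb C\to\mathbb R$ be convex, and let $\mathbf f(p)=\min f$.*

(i) *If no multiple root on the boundary of $A$ has a flat direction, then $\mathbf f$ is regular at $p$.*

(ii) *If a multiple root $\lambda$ has a flat direction $u$, and $\langle u,\theta\rangle\ne0$ for some $\theta\in N_A(\lambda)$, then $\mathbf f$ is not regular at $p$.*

*In particular, if $A=\{\lambda\}$ and $n\ge2$, then $\mathbf f$ is regular at $(z-\lambda)^n$ if and only if*

$$\lim_{w\to0}\frac{f(\lambda+w)+f(\lambda-w)-2f(\lambda)}{|w|^2}=+\infty.$$

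**Proof.** (i) We check the hypothesis of Lemma 2.2(i). At a simple root, $E=C$ is convex. At a root interior to $A$, the set $E$ is locally the half-space $t\ge0$.

At any other root, take $(v,\eta)\in T_E(0)$ with sequences (11), and put $\sigma=s_1(z)=O(\xi)$. Convexity gives $(\sigma,t)\in C$, so $(v_1,\eta)\in T_C(0)$. Label the roots so that $z_1$ is farthest from $\sigma$, and set $w=(z_1-\sigma)/(l-1)$. Both $\sigma+w$ and $\sigma-w$ lie in the convex hull of the $z_i$. Since $f$ is locally Lipschitz,

$$f(\lambda\pm w)\le\alpha+O(\xi).$$

There is no flat direction, so $|w|^2=o(\xi)$. Hence $\max|z_i|^2=o(\xi)$, and $v_k=0$ for $k\ge2$. Lemma 4.1 now gives $(v,\eta)\in\widehat T_E(0)$.

(ii) Let $\lambda=\lambda_j$, and normalize so that $\lambda=0$ and $|\theta|=1$. For small $t>0$, let $\zeta_t$ be the projection of $\theta$ onto $\{f\le\alpha+t\}$. Then $f(\zeta_t)=\alpha+t$. As $t\downarrow0$, we have $\zeta_t\to0$, and the outer normals $\theta_t=(\theta-\zeta_t)/|\theta-\zeta_t|$ tend to $\theta$.

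Move all roots of the $j$th factor to $\zeta_t$ and leave the other factors fixed. This gives a point of $\mathcal E$ at height $t$. Hypothesis (W) holds at $\zeta_t$ for the level $\alpha+t$. By Lemma 3.1, every tangent to $\mathcal E$ at this point satisfies

$$v_2^j-2\zeta_tv_1^j\in-\mathbb R_+\theta_t^2.$$

By (2), every regular tangent at $0$ therefore has $v_2^j\in-\mathbb R_+\theta^2$.

On the other hand, take $w$ as in the definition of a flat direction. The roots $w,-w,0,\dots,0$, with $\xi=|w|^2$ and $t=O(\xi)$, produce a tangent at $0$ with $v_2^j=2u^2/n_j$. Since $u\neq\pm\mathrm i\theta$, it is not a regular tangent.

The final assertion follows because $N_A(\lambda)=\mathbb C$ when $A=\{\lambda\}$. □

**Remark 1.** For finite convex $f$, hypothesis (B) at every multiple active root implies regularity. Away from $A$, it makes the root a corner. On $A$, it excludes flat directions, because $f(\lambda+w)+f(\lambda-w)-2\alpha\ge|\langle g,w\rangle|$ for all $g\in\partial f(\lambda)$.

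**Remark 2.** Let $f$ be the $\ell^q$ norm on $\mathbb C=\mathbb R^2$, with $1\le q\le\infty$. At each nonzero point, either $f$ is locally $C^2$ or $\kappa_f=+\infty$. There is no flat direction at $0$. Hence $\mathbf f$ is regular on all of $\mathcal M^n$. The case $q=2$ is the regularity assertion of [4, Theorem 7.3].

Theorem 6.1 does not decide the case in which flat directions occur at multiple boundary roots but are all orthogonal to the corresponding cones $N_A(\lambda)$.

## 7. Spectral max functions

For $X\in\mathbb C^{n\times n}$, let $\mathfrak f(X)=\mathbf f(\det(zI-X))$. An eigenvalue is *nonderogatory* if it has a single Jordan block. The next theorem extends the regularity theorems of [5,6]. Its necessity argument follows the idea in [6] of joining Jordan blocks by a small perturbation.

**Theorem 7.1.** *Let $f$ be lsc and $\mathfrak f(X)<\infty$. Suppose that each active root of $p=\det(zI-X)$ satisfies (W) or (D). Then $\mathfrak f$ is subdifferentially regular at $X$ if and only if every active eigenvalue is nonderogatory and (19) holds.*

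**Proof.** For $Y$ near $X$, let $S^j(Y)$ be the moment vector of the $j$th factor of its characteristic polynomial. Near $(X,\alpha)$, we have $(Y,\alpha+t)\in\operatorname{epi}\mathfrak f$ exactly when $((S^j(Y)),t)\in\mathcal E$. Integrating over a small circle about $\lambda_j$,

$$S_k^j(Y)=\frac1{2\pi\mathrm i\,n_j\vartheta_j^k}\oint(z-\lambda_j)^k\operatorname{tr}(zI-Y)^{-1}\,dz.$$

Hence, with $P_j$ the corresponding spectral projection of $Y$,

$$\nabla S_k^j(Y)Z=\frac k{n_j\vartheta_j^k}\operatorname{tr}\big((Y-\lambda_jI)^{k-1}P_jZ\big). \tag{22}$$

Suppose first that the active eigenvalues are nonderogatory. The matrices $(X-\lambda_jI)^{k-1}P_j$, for $j\in\mathcal I$ and $1\le k\le n_j$, are then linearly independent. So $(S^j)_{j\in\mathcal I}$ is a submersion at $X$, and $\operatorname{epi}\mathfrak f$ is locally diffeomorphic to the product of $\mathcal E$ and a vector space. By Theorem 5.1, regularity is equivalent to (19).

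Now suppose that an active eigenvalue $\lambda_j$ has $b\ge2$ Jordan blocks. Similarity preserves $\mathfrak f$, so we may take $X$ in upper Jordan form, with these blocks in the first $l=n_j$ coordinates. Form $X_\varepsilon$ by putting $\varepsilon>0$ in the $b-1$ superdiagonal positions between them. Its characteristic polynomial is still $p$, and

$$(X_\varepsilon-\lambda_jI)^{l-1}P_j=\varepsilon^{b-1}e_1e_l^T.$$

By (22) and Lemma 3.1, every tangent $(Z,\eta)$ to $\operatorname{epi}\mathfrak f$ at $(X_\varepsilon,\alpha)$ has $\vartheta_j^{-l}Z_{l1}\in(-\infty,0]$. By (2), the same is true of every regular tangent at $(X,\alpha)$.

For $Z=\vartheta_j^le_le_1^T$, however, $X+\xi Z$ is block lower triangular with the same diagonal blocks as $X$. Thus $\mathfrak f(X+\xi Z)=\alpha$ for all $\xi$, and $(Z,0)$ is a tangent at $(X,\alpha)$ with $\vartheta_j^{-l}Z_{l1}=1$. So $\mathfrak f$ is not regular at $X$. □
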